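\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Hyb}{\mathcal{H}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}

\title{On the Computational Complexity of Learning\\ Smooth Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

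\begin{document}
\maketitle

\begin{abstract}
Can a network with one hidden layer of smooth units be learned efficiently when its inputs are benign and its labels are free of noise? Known lower bounds restrict the algorithm or add noise to the labels. We give a lower bound for all algorithms, assuming that learning with errors (LWE) is hard. For each of the usual activation functions, we construct a random network of polynomial size whose outputs, to any prescribed polynomial number of bits, look independent of its inputs under \emph{every} isotropic logconcave distribution. For sigmoid networks on $n$ Gaussian inputs we also find the complexity of the problem, assuming that LWE is exponentially hard. If the hidden weight vectors have norm at most $R$ and the total output weight is at most $W$, then, over a wide range of parameters, learning from exact examples takes time $n^{\widetilde\Theta(R^2\log^2W)}$. Thus polynomial regression is essentially optimal. Superpolynomial hardness persists for networks with unit-norm hidden weights and only polylogarithmically many units.
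\end{abstract}

\section{Introduction}

One hidden layer of sigmoid units can approximate any continuous function on a compact set~\cite{Cyb,Bar}. When its weights are moderate, polynomially many examples suffice to learn such a network, however many units it has~\cite{Bart}. The difficulty is to find a good predictor in reasonable time.

Song, Vempala, Wilmes and Xie~\cite{SVWX} isolated the most favorable form of this problem. The labels are produced by a network with one hidden layer, the activation is smooth, and the inputs are logconcave. They proved a lower bound for statistical query (SQ) algorithms whose queries are Lipschitz and have a fixed inverse-polynomial tolerance. Their experiments suggested that the difficulty is governed by the norm of the hidden weight vectors.

This leaves two questions. Is the problem hard for algorithms that may inspect individual examples? If so, how does its complexity depend on the weights? The first question is a real one. The hard functions of~\cite{SVWX} are waves in one hidden direction, and a cosine wave can be learned by lattice basis reduction once its labels have enough correct bits~\cite{SZB}. We address both questions with sums of many waves, in which the small waves hide the large ones.

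\subsection{Learning with errors}

Let $q$ be the least prime above $\ell^3$. The \textbf{LWE problem} in dimension $\ell$ asks to distinguish samples $(a,\ip{s}{a}+e \bmod q)$ from uniform elements of $\Z_q^{\ell+1}$. Here the secret $s\in\Z_q^\ell$ is uniform and fixed, each $a$ is uniform, and each $e$ is a discrete Gaussian of width $\ell$. We use two standard assumptions, both for Boolean circuits.
\begin{itemize}
\item \textbf{Polynomial hardness:} circuits of size $\poly(\ell)$ have negligible advantage.
\item \textbf{Exponential hardness:} for some $c>0$ and all large $\ell$, circuits of size $2^{c\ell}$ have advantage at most $2^{-c\ell}$.
\end{itemize}
Regev~\cite{Reg} gave a quantum reduction to LWE from worst-case lattice problems with polynomial approximation factors. The best known algorithms for these parameters take exponential time.

\subsection{Main result}

Let $\Net_\sigma(R,W)$ be the class of networks on $\R^n$, with any finite number $m$ of units, of the form
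\[
f(x)=v_0+\sum_{i=1}^m v_i\,\sigma(\ip{w_i}{x}+b_i),\qquad \|w_i\|\le R,\qquad \sum_{i=0}^m|v_i|\le W .
\]
Our main example is the sigmoid $\sigma(z)=1/(1+e^{-z})$. The first theorem applies to all \emph{admissible} activations (Section~\ref{sec:act}). These include the sigmoid, tanh, softplus, softsign, GELU, SiLU, ELU, ReLU and leaky ReLU.

A \textbf{$B$-bit example} is a pair $(x,f(x))$ with $x\sim D$, in which each number has been rounded down to a multiple of $2^{-B}$. A \textbf{learner of size $t$} is a randomized circuit with $t$ gates that receives examples and a test point $x$, and outputs a prediction $h(x)$. It may depend on $D$, and $h$ need not be a network. Up to a polynomial change in $t$, this covers every algorithm that trains and predicts in time $t$. A random function $f$ \textbf{defeats} learners of size $t$ if, for each such learner, with probability $1-O(1/t)$ over $f$ and the training run,
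\[
\E_D\, f^2=1\pm O(1/t)\qquad\text{and}\qquad \E_D\,(h-f)^2\ge 1-O(1/t).
\]
In other words, the learner does essentially no better than predicting zero.

\begin{theorem}\label{thm:main}
Let $\sigma$ be admissible. There is a constant $C$, and for all $n\ge2$ and $B\ge1$ a random network $f\in\Net_\sigma(n^C,n^C)$ with at most $Bn^C$ units and biases of magnitude at most $n^C$, such that the following holds. Assume the polynomial hardness of LWE, and let $B,t\le\poly(n)$. Then for all large $n$ and every isotropic logconcave distribution $D$ on $\R^n$, the network $f$ defeats learners of size $t$ that receive $B$-bit examples. Assuming exponential hardness, $B$ and $t$ may be as large as $\exp(\Omega(n/\log^3n))$.
\end{theorem}

We prove the stronger statement that the labels cannot be distinguished from numbers drawn independently of the inputs. The same random network works for all $D$. The distribution need not be a product, and need not be efficiently samplable.

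The bounds on the weights do not depend on $B$. An algorithm running in time $t$ reads at most the first $t$ bits of any real number, so we may take $B=t$. Hence \emph{no algorithm learns $\Net_\sigma(R,W)$ in time $\poly(n,R,W)$ from exact examples}, under any isotropic logconcave distribution. Throughout, ``exact examples'' means that $B$ is at least the size of the learner.

For Gaussian inputs we determine the dependence on the weights.

\begin{theorem}\label{thm:tight}
Let $\sigma$ be the sigmoid and $D=N(0,I_n)$, with $n$ large. Let $R\ge1$ and $W\ge(R\log n)^{14}$, and suppose that $p=R^2\log^2W$ satisfies $(\log\log n)^5\le p\le\sqrt n$.
\begin{enumerate}
\item[(a)] The class $\Net_\sigma(R,W)$ can be learned to any constant error in time $n^{O(p)}$.
\item[(b)] Assuming the exponential hardness of LWE, some random $f\in\Net_\sigma(R,W)$ defeats learners of size
\[
n^{\Omega(p/\log^4(p\log n))}
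\]
that receive exact examples.
\end{enumerate}
\end{theorem}

Part (a) is ordinary polynomial regression. Part (b) says that no algorithm improves its exponent by more than logarithmic factors. For example, if $R=1$ and $W=n$, the optimal time is $n^{(\log n)^{2-o(1)}}$. The parameter $R$ is, up to a constant factor, the quantity called $s\sqrt n$ in~\cite{SVWX}.

Superpolynomial hardness needs neither sharp units nor many of them.

\begin{corollary}\label{cor:narrow}
Assume the exponential hardness of LWE, and let $\log^2n\le B\le n$. There is a random sigmoid network in $\Net_\sigma(1,n^{o(1)})$ with $O(B\log^9n)$ units that defeats learners of size $n^{(\log n)^{1/2-o(1)}}$ that receive $B$-bit Gaussian examples.
\end{corollary}

\begin{remark}
Our networks have more units than the number of bits revealed per label. Taking $B=n^{C/\eta}$ in Theorem~\ref{thm:main} rules out learning $m$ units in time $\poly(n,m)$ from $m^{1-\eta}$-bit examples, for every fixed $\eta>0$. We do not settle the case in which the learner has both time polynomial in $m$ and unlimited precision. We also make no claim about the condition number of the weight matrix.
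\end{remark}

\subsection{Related Work}

Shamir~\cite{Sha} proved lower bounds for gradient methods at the same time as~\cite{SVWX}. Later bounds for one hidden layer, for restricted kinds of statistical queries, appear in~\cite{VW,GGJKK,DKKZ}. All these results are unconditional, but none applies to arbitrary algorithms.

The closest results rest on continuous LWE~\cite{BRST,GVV}. Song, Zadik and Bruna~\cite{SZB} proved that one wave on Gaussian inputs is hard to learn with small adversarial label noise. Li, Zadik and Zampetakis~\cite{LZZ} replaced this by Gaussian noise of inverse-polynomial variance, and deduced hardness for ReLU networks with one hidden layer. Under a stronger assumption they allow noise as small as $\exp(-o(\sqrt n))$, and they leave smaller noise open. By the algorithm of~\cite{SZB}, one cosine wave cannot give hardness at every polynomial precision. Without noise, Daniely and Vardi~\cite{DV} and Chen, Gollakota, Klivans and Meka~\cite{CGKM} proved hardness on Gaussian inputs for ReLU networks with three and two hidden layers, respectively. Qian~\cite{Qian} treats two hidden layers on a finite grid. Nearly optimal exponents have been derived from LWE in the agnostic model, where the labels are arbitrary~\cite{DKR}.

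On the algorithmic side, kernel methods learn sigmoid-like networks efficiently when $\|w_i\|\,\|x\|=O(1)$~\cite{ZLJ,GK}. For isotropic inputs this means $R=O(1/\sqrt n)$. Positive combinations of bias-free ReLUs on Gaussian inputs were recently shown to be learnable in polynomial time~\cite{DDWZ,Zhe}.

We borrow several tools. The construction of waves from activation units is from~\cite{SVWX}, and the link between waves and lattices is from~\cite{BRST,SZB}. Using pseudorandom values as the noise of another instance is a known idea in cryptography, for example in the work of Ding, Jain and Komargodski~\cite{DJK}. We also use the sparse-secret reduction of Gupte, Vafa and Vaikuntanathan~\cite{GVV}, the regularity lemma of Trevisan, Tulsiani and Vadhan~\cite{TTV}, Maurey's sampling argument (see~\cite{Bar}), and the splitting technique of Nummelin~\cite{Num}.

\subsection{Proof ideas}

A wave is a function $g(\ip{s}{\theta(x)})$, where $g$ is periodic, $s$ is a secret integer vector, and $\theta(x)$ is a point of the torus. One may think of $\theta(x)=\Gamma x\bmod 1$ for a scale $\Gamma$. We first show that one wave plus Gaussian noise of much larger magnitude is pseudorandom. The likelihood ratio of the label has small nonconstant Fourier coefficients, so rejection sampling can reproduce it from LWE samples, one frequency at a time. The LWE error only multiplies each coefficient by a known number, which we divide out. Thus the error need not shrink as the learner takes more examples. This matters for the exponent in Theorem~\ref{thm:tight}.

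Next we let the network supply its own noise. It consists of levels of waves, and the amplitude halves from each level to the next. If the phases in one level were independent and uniform, their sum would contain a Gaussian summand much larger than any single wave of the level above. This summand hides those waves one after another, and it can be reused each time. The induction starts below the last bit that the learner sees, and ends with the whole label replaced by an independent number. Each wave has to be accurate only relative to its own amplitude, so the total weight does not grow with $B$.

The reduction needs $\theta(x)$ to be uniform. For a logconcave input and polynomial $\Gamma$, this can fail by an inverse-polynomial amount, which a learner could detect. We show instead that $D$ is at most a constant times a distribution with uniform phases. The density ratio may be hard to compute, but a regularity lemma replaces it by a small circuit.

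For Theorem~\ref{thm:tight} we use secrets with $k$ nonzero entries, which give security about $n^k$. A small analytic correction to $\Gamma x$ makes the phases of a Gaussian exactly uniform already for $\Gamma\approx\sqrt{\log k}$. The wave then has frequency about $\sqrt k$, and sigmoids of norm $R$ reproduce it with output weight about $\exp(\sqrt k/R)$. Solving for $k$ gives $k\approx R^2\log^2W$.

\section{The complexity of learning sums of waves}

We write $\Tor=\R/\Z$ and $\e(z)=e^{2\pi iz}$. Logarithms are natural, and distances between distributions are in total variation. Implicit constants may depend on the activation and on the profile defined below. Activations are assumed Lipschitz, with $\sigma(z)$ computable to $b$ bits in time $\poly(b+|z|)$.

\subsection{Sparse secrets}

Let $\Sp_{n,k}$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries.

\begin{definition}\label{def:hard}
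The pair $(n,k)$ is \textbf{$T$-hard} if there are a modulus $q\in[k+2,n^4]$ and a symmetric error distribution with $\E\cos(2\pi e/q)\ge1/2$ such that no circuit of size $T$ has advantage $1/T$ for LWE with a uniform secret in $\Sp_{n,k}$.
\end{definition}

We use the following result~\cite[Corollary 4]{GVV}. Let $\kappa$ be a security parameter. Suppose that $2^{-\ell}\log q$ is negligible in $\kappa$, and that
\[
\varsigma\ge4\sqrt{\omega(\log\kappa)+\log n+\log m},\qquad k\log_2(n/k)\ge(\ell+1)\log_2q+\omega(\log\kappa).
\]
Consider a distinguisher with advantage $\eps$ for $m$ samples with secret in $\Sp_{n,k}$ and discrete Gaussian error of width $2\varsigma\sqrt{k+1}$. At an additive cost $\poly(n,m,q,\kappa)$, it yields a distinguisher with advantage $(\eps-\kappa^{-\omega(1)})/(2m)$ for $n$ samples with uniform secret in $\Z_q^\ell$ and error of width $\varsigma$.

\begin{prop}\label{prop:hard}
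Let $n$ be large, $k\le n/2$ and $H=k\log(n/k)$. Polynomial hardness of LWE implies that $(n,\lfloor n/2\rfloor)$ is $n^c$-hard for every fixed $c$. Exponential hardness implies that $(n,k)$ is $\exp(H/\log^3H)$-hard whenever $H/\log^3H\ge\log n$.
\end{prop}

\begin{proof}
Let $T$ be the claimed hardness. Apply the result above with $\ell=\lfloor H/(20\log H)\rfloor$, $\varsigma=\ell$ and $\kappa=m=T$. Its conditions hold because $\log(nT)=o(\ell)$. Since $k\le2H\le\ell^2$, the new error has width $O(\ell^2)=o(q)$, as Definition~\ref{def:hard} requires. The losses are polynomial in $nT$, hence $\poly(\ell)$ in the first case and $2^{o(\ell)}$ in the second.
\end{proof}

\subsection{Wave systems}

A \textbf{profile} is a Lipschitz function $g:\Tor\to\R$ with mean zero and $\max|g|=1$. A \textbf{liftable pair} consists of a distribution $D'$ on $\R^n$ and a map $\theta:\R^n\to\Tor^n$ of one of the following two kinds, where $1\le\Gamma\le\poly(n)$.
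\begin{itemize}
\item \emph{Grid pairs.} Here $x=(\xi+u)/\Gamma$, where $u$ is uniform on $[0,1)^n$ and $\xi\in\Z^n$ is independent of $u$. The law of $\xi$ is arbitrary, subject to $\|\xi\|\le\poly(n)$. The map is $\theta(x)=\Gamma x\bmod1$.
\item \emph{Gaussian pairs.} Here $D'=N(0,I_n)$ and $\theta(x)_i=F(\Gamma x_i)\bmod1$, where
\begin{equation}\label{eq:F}
F(z)=z+\sum_{j\ge1}\frac{\eta^{j^2}\sin(2\pi jz)}{\pi j},\qquad \eta=e^{-2\pi^2\Gamma^2}.
\end{equation}
\end{itemize}
In the second case $F(z+1)=F(z)+1$, and $F'$ is the density of $\Gamma x_i\bmod1$. So in both cases $\theta(x)$ is uniform on $\Tor^n$. We can also \emph{lift} a phase, that is, sample $x$ given $\theta(x)$. For a grid pair this takes one sample of $\xi$. For a Gaussian pair we invert $F$ to find $\Gamma x_i\bmod1$, and draw the integer part of $\Gamma x_i$ from its conditional law, a discrete Gaussian.

\begin{definition}\label{def:system}
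Fix a profile $g$. A family of networks $(g_s)_{s\in\Sp_{n,k}}$ is a \textbf{$(K,\delta)$-wave system} for $D$ if each has at most $K$ units and parameters of magnitude at most $K$, and there is a liftable pair $(D',\theta)$ such that:
\begin{enumerate}
\item[(i)] $D$ is within $\delta$ of a distribution $\widetilde D$ with $\widetilde D\le50D'$ as measures;
\item[(ii)] each $g_s$ is within $\delta$ of $x\mapsto g(\ip{s}{\theta(x)})$, both in $L^2(D)$ and in $L^2(D')$.
\end{enumerate}
\end{definition}

Given integers $\lambda$ and $B$, put $N=\lambda^4$ and $J=2B$. Take independent uniform $s_{ji}\in\Sp_{n,k}$ and $U_{ji}\in\Tor$, and define
\begin{equation}\label{eq:f}
f(x)=A\sum_{j=0}^{J-1}2^{-j}\sum_{i=1}^Ng_{s_{ji}}(x),\qquad
Y=A\sum_{j=0}^{J-1}2^{-j}\sum_{i=1}^Ng(U_{ji}).
\end{equation}
Here $A=\Theta(\lambda^{-2})$ is chosen so that $Y$ has variance $1$. The network $f$ has at most $2B\lambda^4K$ units. Its total output weight is at most $O(\lambda^2)$ times the largest total output weight of a $g_s$.

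\begin{theorem}\label{thm:pr}
There is a constant $C_0$ with the following property. Let $\lambda$ be sufficiently large, and suppose that
\[
10\log T\le\lambda\le B\le T,\qquad \max\{n,\lambda^{80}\}\le T .
\]
Suppose that $(g_s)$ is a $(K,T^{-10})$-wave system for $D$, and that $(n,k)$ is $(TK)^{C_0}$-hard. Then:
\begin{enumerate}
\item[(a)] no circuit of size $T$ distinguishes $T$ samples of $(x,f(x))$ from $T$ samples of $(x,Y)$ with advantage $1/T$, where $x\sim D$, each sample has a fresh independent $Y$, and all numbers are rounded to $B$ bits;
\item[(b)] $f$ defeats learners of size $T^{1/20}$ that receive $B$-bit examples.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:pr}. It reduces each of our lower bounds to a question about approximating a single wave.

\section{Wave systems of one-layer functions}

The first lemma bounds the upper Riemann sums of a logconcave density. The second produces a profile from an activation.

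\begin{lemma}\label{lem:riemann}
Let $\mu$ be an isotropic logconcave density on $\R^n$. Partition $\R^n$ into a grid of cubes of side $1/\Gamma$, where $\Gamma\ge9n^{3/2}$. Let $\bar\mu(x)$ be the supremum of $\mu$ on the cube containing $x$. Then $\int\bar\mu\le16e$.
\end{lemma}

\begin{lemma}\label{lem:profile}
For every admissible $\sigma$ there is a profile $g$ with the following property. For all $Z\ge\Delta\ge1$, some network in one variable is within $e^{-\Delta}$ of $g$ on $[-Z,Z]$. It has $O(Z)$ units, biases $O(Z)$, and all other parameters $O(1)$.
\end{lemma}

Sigmoids can also produce waves that oscillate faster than the units themselves vary. The price is paid in output weight.

\begin{lemma}\label{lem:cos}
Let $\sigma$ be the sigmoid, $\omega\ge0$, $\phi\in\R$ and $Z,\Delta\ge1$. There is a sum $\sum_iv_i\sigma(z+b_i)$ within $O(e^{5\omega-\Delta})$ of $\cos(\omega z+\phi)$ on $[-Z,Z]$. It has $O((Z+\Delta)(\omega+\Delta))$ terms, with $|b_i|\le Z+\Delta+1$ and $\sum_i|v_i|\le6(Z+\Delta)e^{5\omega}$.
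\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $\sigma$ be the sigmoid, $R\ge1$, $\Gamma=2+\sqrt{\log k}$ and $\omega_0=2\pi\Gamma\sqrt k/R$. Let $\lambda$ be large, with $\omega_0\le\lambda$ and $k,R\le e^\lambda$. Then $N(0,I_n)$ has an $(e^{O(\lambda)},e^{-\lambda})$-wave system with profile $\cos(2\pi z)$, contained in
\[
\Net_\sigma\bigl(R,\;O(R(k+\lambda)e^{5\omega_0})\bigr).
\]
\end{lemma}

\begin{proof}[Sketch of proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:riemann}, $D$ is dominated, outside a negligible tail, by a constant times the distribution of a grid pair. By Lemma~\ref{lem:profile}, each wave $g(\Gamma\ip{s}{x})$ is exponentially close to a network of polynomial size on a large ball. These networks form a wave system, so Theorem~\ref{thm:pr} applies. Section~\ref{sec:proofs} checks the parameters.
\end{proof}

\subsection{Different activation functions}\label{sec:act}

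We call $\sigma$ \textbf{admissible} if it is not affine and $\sigma'(z)$ converges exponentially fast to a limit as $z\to+\infty$, and to a possibly different limit as $z\to-\infty$. This covers every activation listed in the introduction except the softsign $z/(1+|z|)$. We count the softsign as admissible too, and treat it separately in the proof of Lemma~\ref{lem:profile}.

\section{Complete proofs of Theorems~\ref{thm:main} and~\ref{thm:tight}}\label{sec:proofs}

\subsection{Logconcave densities on a grid}

We use three facts about an isotropic logconcave density $\mu$ on $\R^n$~\cite[Theorem 5.14 and Lemma 5.17]{LV}:
\begin{equation}\label{eq:LV}
\mu(v)\ge2^{-n}\mu(0)\ \text{ for }\|v\|\le\tfrac19,\qquad
\sup\mu\le2^{2n+4}\mu(0),\qquad
\Pr[\|x\|>r\sqrt n]\le e^{1-r}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:riemann}]
Let $x$ and $x'$ lie in the same cube, and put $v=n(x-x')$. Then $\|v\|\le n^{3/2}/\Gamma\le1/9$, so $\mu(v)\ge2^{-3n-4}\mu(x')$ by~\eqref{eq:LV}. Since $\frac n{n+1}x=\frac n{n+1}x'+\frac1{n+1}v$, logconcavity gives
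\[
\mu\Bigl(\frac n{n+1}x\Bigr)\ge\mu(x')^{n/(n+1)}\mu(v)^{1/(n+1)}\ge\frac{\mu(x')}{16}.
\]
Take the supremum over $x'$ and integrate over $x$ to get $\int\bar\mu\le16(1+1/n)^n\le16e$.
\end{proof}

\subsection{Waves from activation units}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Suppose first that $\sigma'$ converges exponentially fast, and put $\psi(z)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)$. Both $\psi$ and $\psi'$ decay exponentially. If $\psi$ vanished identically, then $\sigma'(z+1)-\sigma'(z)$ would be periodic and tend to zero, so it would vanish. Then $\sigma'$ would be periodic and convergent, so $\sigma$ would be affine. Hence $\psi\ne0$, and its Fourier transform is nonzero at some positive frequency $2\pi/P$.

The function $\sum_{j\in\Z}\psi(P(z-j))$ is Lipschitz and $1$-periodic, and its first Fourier coefficient is nonzero. Subtracting its mean and rescaling gives a profile $g$. Keeping only the terms with $|j|\le Z+O(\Delta)$ gives the network.

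For the softsign, put $\psi(z)=\sigma(z+1)-\sigma(z-1)$. This function is even, and for $z\ge1$,
\[
\psi(z)=\frac1z-\frac1{z+2}=\int_0^\infty e^{-rz}(1-e^{-2r})\,dr .
\]
The function $G(z)=\sum_j(-1)^j\psi(z-2j)$ is Lipschitz. It satisfies $G(z+2)=-G(z)$ and $G(0)\ge\psi(0)-2\psi(2)=1/2$. So a multiple of $G(4z)$ is a profile. If we keep the terms $|j|\le m$ and $|z|\le2m$, the two remainders are
\[
(-1)^{m+1}\int_0^\infty e^{-r(2m+2\pm z)}\,\frac{1-e^{-2r}}{1+e^{-2r}}\,dr .
\]
Average the partial sums over $m=\lceil2Z\rceil+m'$, where $m'$ is binomial with parameters $(M,1/2)$. Relative to $m'=0$, this multiplies the integrand by $((1-e^{-2r})/2)^M\le2^{-M}$. So $M=O(\Delta)$ suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cos}]
Put $r=1/(1+\omega)$ and $\psi(z)=\sigma(z+r)-\sigma(z-r)$, so that $0\le\psi(z)\le e^{1-|z|}$. The logistic density $\sigma'$ has characteristic function $\pi\nu/\sinh(\pi\nu)$. Therefore
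\[
\widehat\psi(\nu)=\int\psi(z)e^{-i\nu z}\,dz=\frac{2\pi\sin(\nu r)}{\sinh(\pi\nu)} .
\]
Using $\sin y\ge y/2$ on $[0,1]$ and $\sinh y\le ye^y$, we get $\widehat\psi(\omega)\ge re^{-\pi\omega}\ge e^{-5\omega}$. With $\tau=1/(\omega+\Delta)$, Poisson summation gives
\[
\tau\sum_{b\in\tau\Z}\psi(z-b)e^{i\omega b}=\sum_{j\in\Z}\widehat\psi(\omega+2\pi j/\tau)\,e^{i(\omega+2\pi j/\tau)z}.
\]
On the right, $|\omega+2\pi j/\tau|\ge|j|\Delta$, so the terms $j\ne0$ total $O(e^{-\Delta})$. On the left, the terms $|b|>Z+\Delta$ total $O(e^{-\Delta})$ when $|z|\le Z$. Drop both sets of terms, multiply by $e^{i\phi}/\widehat\psi(\omega)$, and take real parts. At most $3(Z+\Delta)/\tau$ values of $b$ remain, each giving two sigmoids with coefficient at most $\tau e^{5\omega}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We use the Gaussian pair with parameter $\Gamma$, so condition (i) of Definition~\ref{def:system} is trivial. Fix $s$, let $I$ be its support, and put $z=\Gamma x$. Then
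\[
\e(\ip{s}{\theta(x)})=\e(\ip sz)\exp(Q(z)),\qquad Q(z)=2\pi i\sum_{l\in I}s_l\,(F(z_l)-z_l).
\]
Give a Fourier series $\sum_{j\in\Z^I}c_j\e(\ip jz)$ the norm $\sum_j|c_j|e^{10\pi\Gamma\|j\|_1}$. This norm is submultiplicative. Our choice of $\Gamma$ gives $2\pi^2\Gamma^2-10\pi\Gamma\ge\log(4k)$, that is, $\eta e^{10\pi\Gamma}\le1/(4k)$. By~\eqref{eq:F}, the norm of $Q$ is at most $2k\sum_{j\ge1}(4k)^{-j}\le1$. So the coefficients $c_j$ of $\exp(Q)$ satisfy $\sum_j|c_j|e^{10\pi\Gamma\|j\|_1}\le e$. Taking real parts,
\[
\cos(2\pi\ip{s}{\theta(x)})=\sum_{j\in\Z^I}|c_j|\cos(\omega_j\ip{w_j}{x}+\phi_j).
\]
Here $w_j$ has norm $R$ and support in $I$, and $\omega_j=2\pi\Gamma\|s+j\|/R\le\omega_0+2\pi\Gamma\|j\|_1$. In particular,
\[
\sum_j|c_j|e^{5\omega_j}\le e^{1+5\omega_0}.
\]

Apply Lemma~\ref{lem:cos} to each term, with $\Delta=7\lambda$ and $Z=R(\sqrt k+8\sqrt\lambda)$. We obtain a countable combination of sigmoids with total weight
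\[
V=O(R(k+\lambda)e^{5\omega_0})=O(e^{7\lambda}).
\]
Its error is $O(e^{-2\lambda})$ when $\|x_I\|\le\sqrt k+8\sqrt\lambda$. This event fails with probability at most $e^{-32\lambda}$, and the error never exceeds $1+V$. So the $L^2$ error is $O(e^{-2\lambda})$.

Finally, sample $K=\lceil V^2e^{4\lambda}\rceil$ of the sigmoids independently, with probabilities proportional to their absolute coefficients. Give each the weight $\pm V/K$, with its original sign. This network is an unbiased estimate of the combination, with variance at most $V^2/K$ at every point. Some outcome therefore adds at most $e^{-2\lambda}$ to the $L^2$ error, and we take it as $g_s$.
\end{proof}

\subsection{Proof of Main Theorems and Corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $k=\lfloor n/2\rfloor$, $\lambda=n$ and $\Gamma=9n^{3/2}$. Since a learner may ignore bits, we may replace $B$ by $\max\{B,n\}$. Apply Lemma~\ref{lem:profile} with $Z=9n^2(n^2+1)$ and $\Delta=2n$, and let $g_s(x)$ be the resulting network evaluated at $\Gamma\ip sx$. Define $f$ by~\eqref{eq:f}. It has the stated size and weights, and it does not depend on $D$.

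Let $D$ have isotropic logconcave density $\mu$. Let $\widetilde D$ be $D$ conditioned on the ball $\|x\|\le n^2$. By~\eqref{eq:LV}, it is within $e^{1-n^{3/2}}$ of $D$. Let $D'$ have density proportional to $\bar\mu$ on the grid cubes that meet this ball, and zero elsewhere. Then $D'$ and $\theta(x)=\Gamma x\bmod1$ form a grid pair. Since $16e<44$, Lemma~\ref{lem:riemann} gives $\widetilde D\le50D'$.

The network $g_s$ is within $e^{-2n}$ of $g(\ip{s}{\theta(x)})$ on the ball of radius $n^2+1$, which contains the support of $D'$. Elsewhere the error is at most $n^{O(1)}\|x\|$. By~\eqref{eq:LV}, this contributes $e^{-\Omega(n^{3/2})}$ in $L^2(D)$. So $(g_s)$ is an $(n^{O(1)},e^{-n})$-wave system for $D$.

Now apply Theorem~\ref{thm:pr} with $T=\max\{t^{20},B,n^{80}\}$. Under either assumption $10\log T\le n$, and Proposition~\ref{prop:hard}, with $H=\Theta(n)$, supplies the required hardness.
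\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
(a) Fix $\eps\in(0,1)$. Put $M=\log(4W/\eps)$ and $d=\lceil e^3R^2M^2\rceil=O(p)$. Let $\Pi$ be the projection in $L^2(D)$ onto the Hermite polynomials of degree greater than $d$. If $\|w\|=\nu$, the squared norm of the degree-$j$ part of $e^{i\ip wx}$ is $e^{-\nu^2}\nu^{2j}/j!$. The Poisson tail bound gives $\|\Pi e^{i\ip wx}\|\le\min\{1,(e\nu^2/d)^{d/2}\}$. We also have
\[
\sigma(z)=\frac12+\int_0^\infty\frac{\sin(\omega z)}{\sinh(\pi\omega)}\,d\omega .
\]
So for $\|w\|\le R$ and any $b$,
\[
\|\Pi\,\sigma(\ip wx+b)\|\le\int_0^M\frac{e^{-d}(\omega/M)^d}{\pi\omega}\,d\omega+\int_M^\infty\frac{d\omega}{\sinh(\pi\omega)}\le2e^{-M}.
\]
Hence $\|\Pi f\|\le\eps/2$ for all $f\in\Net_\sigma(R,W)$. Estimate the at most $(n+1)^d$ remaining Hermite coefficients by empirical averages. Since $|f|\le W$, one example gives variance at most $W^2$ for each coefficient. So $O(W^2(n+1)^d/\eps^2)=n^{O(p)}$ examples give $L^2$ error at most $\eps$ with probability $0.99$.

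(b) Put $k=\lfloor10^{-6}p/\log p\rfloor$. Since $k\le\sqrt n$, we have $H=k\log(n/k)=\Theta(k\log n)$. For a small constant $c>0$, let
\[
T=\lfloor\exp(cH/\log^3H)\rfloor=n^{\Omega(p/\log^4(p\log n))},\qquad \lambda=\lceil10\log T\rceil,\qquad B=T .
\]
The exponent of $n$ tends to infinity because $p\ge(\log\log n)^5$. So for large $n$ we have $T\ge\max\{n,\lambda^{80}\}$ and $\sqrt p\le\lambda\le p\log n$.

In Lemma~\ref{lem:gauss} we have $\Gamma\le3\sqrt{\log p}$, and hence
\[
\omega_0\le\frac{6\pi\cdot10^{-3}\sqrt p}{R}\le\frac{\log W}{20}\le\lambda .
\]
The lemma gives a $(K,T^{-10})$-wave system with $K=T^{O(1)}$. If $c$ is small enough, $(n,k)$ is $(TK)^{C_0}$-hard by Proposition~\ref{prop:hard}. By Theorem~\ref{thm:pr}, the network~\eqref{eq:f} defeats learners of size $T^{1/20}\le B$. Its total output weight is
\[
O\bigl(\lambda^2R(k+\lambda)W^{1/4}\bigr)=O\bigl(R^7\log^3n\cdot\log^6W\cdot W^{1/4}\bigr)\le W,
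\]
since $R^7\log^3n\le W^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:narrow}]
Put $k=\lfloor\sqrt{\log n}\rfloor$, so that $H=\Theta(\log^{3/2}n)$, and define $T$ and $\lambda$ as above. Then $T=n^{(\log n)^{1/2-o(1)}}$ and $\lambda=o(\log^{3/2}n)$. Use the Gaussian pair with $\Gamma=\sqrt\lambda$. By~\eqref{eq:F}, $\cos(2\pi\ip{s}{\theta(x)})$ is everywhere within $2\pi k\eta\le e^{-2\lambda}$ of $\cos(\omega\ip wx)$, where
\[
w=s/\sqrt k,\qquad \omega=2\pi\sqrt{\lambda k}=o(\log n).
\]
Apply Lemma~\ref{lem:cos} to this one cosine, with $Z=8\sqrt\lambda$ and $\Delta=7\lambda$. The resulting $g_s$ has $O(\lambda^2)$ units and total output weight $O(\lambda e^{5\omega})=n^{o(1)}$. As in Lemma~\ref{lem:gauss}, its $L^2$ error is $O(e^{-2\lambda})$. Theorem~\ref{thm:pr} applies, and the network~\eqref{eq:f} has $O(B\lambda^6)=O(B\log^9n)$ units.
\end{proof}

\section{Pseudorandomness via Learning with Errors}\label{sec:pr}

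It remains to prove Theorem~\ref{thm:pr}. Throughout, $g$ is a profile with Lipschitz constant $L$, the integer $\lambda$ is large, and $\zeta$ is an independent standard Gaussian.

\begin{lemma}\label{lem:split}
Let $U_1,\dots,U_N$ be independent and uniform on $\Tor$, with $N=\lambda^4$. Then $\sum_ig(U_i)$ is within $e^{-\lambda}$ of $2\lambda\zeta+V$, for some random variable $V=O(N)$ independent of $\zeta$.
\end{lemma}

\begin{proof}
The range of $g$ contains an interval $I$ of length $1$. Since $g$ expands Lebesgue measure by a factor of at most $L$, we have $\Pr[g(U_i)\in E]\ge|E|/L$ for every Borel set $E\subseteq I$.

Let $\gamma$ be the Gaussian of variance $1/(16\lambda)$ centered at the midpoint of $I$, conditioned on $I$. The conditioning changes it by at most $2e^{-2\lambda}$, and $\gamma$ has density at most $2\sqrt\lambda$. So we can generate $g(U_i)$ by tossing a coin with heads probability $1/(2L\sqrt\lambda)$, and sampling from $\gamma$ on heads and from a fixed residual law on tails.

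The expected number of heads is $\lambda^{7/2}/(2L)$. By the Chernoff bound there are at least $64\lambda^3$ heads, except with probability $e^{-2\lambda}$. The values at the first $64\lambda^3$ heads are independent of the tosses and of all other values. Their sum is within $128\lambda^3e^{-2\lambda}$ of a Gaussian of variance $4\lambda^2$. Let $V$ be the mean of this Gaussian plus the sum of the other values.
\end{proof}

\begin{lemma}\label{lem:one}
Let $e^{-\lambda}\le\delta<1$, and let the modulus and error be as in Definition~\ref{def:hard}. There is a procedure of cost $\poly(n,\lambda,1/\delta)$ that takes $O(\lambda)$ elements of $\Z_q^{n+1}$ and behaves as follows, up to distance $O(\delta)$. From LWE samples with any fixed secret $s\in\Sp_{n,k}$, it outputs
\[
\bigl(\theta,\;g(\ip s\theta)+\lambda\zeta\bigr).
\]
From uniform samples, it outputs $(\theta,\,g(U)+\lambda\zeta)$. Here $\theta\in\Tor^n$ and $U\in\Tor$ are independent and uniform.
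\end{lemma}

\begin{proof}
We first move the samples to the torus. Given $(a,b)$, let $u=a/q+\xi\bmod1$, where the coordinates of $\xi$ are independent with the Fej\'er density
\[
\Phi(z)=\sum_{|j|<q-1}\Bigl(1-\frac{|j|}{q-1}\Bigr)\e(jz).
\]
For $s_i\in\{0,\pm1\}$, the only frequency of $\Phi$ congruent to $s_i$ modulo $q$ is $s_i$ itself. Therefore
\[
\frac1q\sum_{a_i\in\Z_q}\Phi(u_i-a_i/q)\,\e(s_ia_i/q)=\Bigl(1-\frac{|s_i|}{q-1}\Bigr)\e(s_iu_i).
\]
The case $s_i=0$ shows that $u$ is uniform. Multiplying over $i$ shows that, for LWE samples,
\begin{equation}\label{eq:bias}
\E[\e(b/q)\mid u]=\rho\,\e(\ip su),\qquad \rho=\Bigl(1-\frac1{q-1}\Bigr)^k\,\E\cos(2\pi e/q)\ge\frac16 .
\end{equation}
The number $\rho$ does not depend on $s$. For uniform samples the conditional expectation is zero.

For $v\in\Tor$, the density of $g(v)/\lambda+\zeta$ at $z$, relative to the standard Gaussian, is
\[
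\Lambda_z(v)=\exp\Bigl(\frac{z\,g(v)}\lambda-\frac{g(v)^2}{2\lambda^2}\Bigr)=\sum_{j\in\Z}c_j(z)\,\e(jv).
\]
Suppose $|z|\le2\sqrt\lambda$. Then $\Lambda_z$ takes values in $[1/2,3/2]$ and is $O(\lambda^{-1/2})$-Lipschitz. By Parseval's identity, $\sum_jj^2|c_j|^2=O(1/\lambda)$. Put $X=\lceil\delta^{-2}\rceil$. By Cauchy--Schwarz,
\[
S(z):=\sum_{j=1}^X|c_j(z)|=O(\lambda^{-1/2})\le\frac\rho4,\qquad \sum_{j>X}|c_j(z)|=O(\delta).
\]
One trial of the procedure runs as follows.
\begin{enumerate}
\item Draw a standard Gaussian $z$, and reject if $|z|>2\sqrt\lambda$.
\item Choose $j\in\{1,\dots,X\}$ with probability $|c_j(z)|/S(z)$.
\item Take a fresh pair $(u,b)$, and choose $\theta$ uniformly among the solutions of $j\theta=u$ in $\Tor^n$.
\item Output $(\theta,\lambda z)$ with probability
\[
\frac{c_0(z)}2+\frac{S(z)}\rho\operatorname{Re}\Bigl(\frac{c_j(z)}{|c_j(z)|}\,\e(b/q)\Bigr)\in[0,1],
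\]
and reject otherwise.
\end{enumerate}
If $S(z)=0$, we take $j=1$ and omit the second term.

Given $z$ and $j$, the point $\theta$ is uniform and $\ip su=j\ip s\theta$. Also, $b$ depends on $\theta$ only through $u$. So by~\eqref{eq:bias}, the accepted pairs $(\theta,z)$ from LWE samples have subdensity
\[
\frac12\Bigl(c_0(z)+2\operatorname{Re}\sum_{j=1}^Xc_j(z)\,\e(j\ip s\theta)\Bigr)=\frac12\Lambda_z(\ip s\theta)+O(\delta)
\]
on $|z|\le2\sqrt\lambda$, relative to the product of the uniform and Gaussian laws. From uniform samples the subdensity is $c_0(z)/2=\E\Lambda_z(U)/2$. Both target laws put mass at most $e^{-\lambda}$ on $|z|>2\sqrt\lambda$. So a trial succeeds with probability $1/2\pm O(\delta)$, and its output is within $O(\delta)$ of the target. We make $O(\lambda)$ trials and return the first success.

It is enough to use approximations to $c_0,\dots,c_X$ with total error $\delta$. These can be computed by numerical integration from a table of $\poly(1/\delta)$ values of $g$.
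\end{proof}

The next lemma is a form of the regularity lemma of~\cite{TTV}. We include its short proof. By a test we mean a Boolean circuit applied to a fixed rounding of $x$.

\begin{lemma}\label{lem:reg}
Let $\widetilde D\le50D'$, and let $1/\eps\ge300$ be an integer. For every $S$ there is a function $\beta$ with values in $[0,1]$, computed by a circuit of size $\poly(S/\eps)$, such that $\E_{D'}\beta\ge1/60$ and tests of size $S$ distinguish $\widetilde D$ from $\widehat D=\beta D'/\E_{D'}\beta$ with advantage $O(\eps)$.
\end{lemma}

\begin{proof}
Let $\alpha=\frac1{50}\,d\widetilde D/dD'$, which takes values in $[0,1]$. Start with $\beta=0$. Suppose some test $\chi$ of size $S$ has $|\E_{D'}\chi(\alpha-\beta)|>\eps$. Then add $\pm\eps\chi$ to $\beta$, with the sign of this expectation, and clip the result to $[0,1]$. This decreases $\E_{D'}(\alpha-\beta)^2$ by at least $\eps^2$, so the process stops within $\eps^{-2}$ steps. At that point the constant test gives $|\E_{D'}\beta-1/50|\le\eps$, and the claim follows on normalizing.
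\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pr}]
Put $\delta=T^{-10}$, so that $e^{-\lambda}\le\delta$. We temporarily add to each label a fresh copy of
\[
\nu=A2^{-J}\sum_{i=1}^Ng(U_{Ji}),
\]
which we regard as level $J$. In Steps 1 and 2, a \emph{small} circuit has size $(TK)^{O(1)}$ and reads numbers to $(TK)^{O(1)}$ bits. The constant $C_0$ is chosen last.

\medskip\noindent\emph{Step 1: inputs from $D'$.}
We show that small circuits distinguish $O(T)$ samples of $(x,f(x)+\nu)$ from $O(T)$ samples of $(x,Y+\nu)$ with advantage $O(T^{-7})$, when $x\sim D'$.

Order the $JN\le T^2$ summands of $f$ by increasing level $j$. In the hybrid experiment $\Hyb_r$, the first $r$ summands use $g_{s_{ji}}(x)$. All others, including those of $\nu$, use $g(U_{ji})$ with fresh $U_{ji}$ for every sample. Thus $\Hyb_0$ and $\Hyb_{JN}$ are the two experiments in question.

Suppose that summand $r$ is at level $j$ and has secret $s$. In both $\Hyb_r$ and $\Hyb_{r-1}$, all of level $j+1$ is fresh. By Lemma~\ref{lem:split}, we may replace its contribution by $A2^{-j}(\lambda\zeta+V/2)$, at a cost of $\delta$ per sample. We may then replace $g_s(x)$ by $g(\ip{s}{\theta(x)})$. This costs at most $\delta$ more, by Definition~\ref{def:system}(ii), because shifting $\lambda\zeta$ by $y$ changes its law by at most $|y|$. The labels in $\Hyb_r$ and $\Hyb_{r-1}$ have now become
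\[
P(x)+A2^{-j}\bigl(g(\ip{s}{\theta(x)})+\lambda\zeta\bigr)+V'
\qquad\text{and}\qquad
P(x)+A2^{-j}\bigl(g(U)+\lambda\zeta\bigr)+V'.
\]
Here $P$ is the sum of the first $r-1$ summands, which does not involve $s$. The variable $V'$ is independent of everything else and has the same law in both cases.

To generate these samples, run the procedure of Lemma~\ref{lem:one}, lift $\theta$ to $x$, and form the label. LWE samples give the first experiment, and uniform samples give the second, up to $O(\delta)$ per sample.

This reduction can be carried out by a small circuit. Each coordinate of $x$ has density at most $\poly(n)$, and each label has a Gaussian summand of standard deviation at least $2^{-O(T)}$. So computing with $(TK)^{O(1)}$ bits changes the rounded output with probability at most $\delta$. The earlier secrets, the variables $V'$, and the vectors $\xi$ used in lifting are independent of the challenge. By averaging, we can fix them and build them into the circuit, together with the weights of $P$, without reducing the advantage.

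For $C_0$ large enough, the hardness assumption now bounds the advantage between $\Hyb_r$ and $\Hyb_{r-1}$ by $O(T\delta)+(TK)^{-C_0}=O(T^{-9})$. Summing over $r$ proves the claim.

\medskip\noindent\emph{Step 2: inputs from $D$.}
We show that small circuits distinguish $T$ samples of $(x,f(x)+\nu)$ from $T$ samples of $(x,Y+\nu)$ with advantage $O(T^{-2})$, when $x\sim D$.

Replacing $D$ by $\widetilde D$ costs $O(T\delta)$. By Lemma~\ref{lem:split}, $\nu$ has, up to distance $\delta$, a Gaussian summand of standard deviation $\Theta(2^{-J}/\lambda)$. So at a further cost of $O(T\delta)$, we may replace $f(x)$ by an approximation to within $2^{-3J}$, computed by a small circuit from a rounding of $x$.

Fix the distinguisher. Once we fix the secrets, the variables $\nu$ and $Y$, and all inputs but one, its output in either experiment is a test of the remaining input. This test has size at most some $S=(TK)^{O(1)}$. Apply Lemma~\ref{lem:reg} with this $S$ and $\eps=T^{-3}$, and switch the inputs from $\widetilde D$ to $\widehat D$ one at a time. In each experiment the acceptance probability changes by $O(T^{-2})$. We then restore the true values of $f$, again at a cost of $O(T\delta)$.

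The function $\beta$ does not depend on the secrets. Given $200T$ samples with inputs from $D'$, a small circuit can keep each with probability $\beta(x)$. Except with probability $e^{-\Omega(T)}$, this yields $T$ samples with inputs from $\widehat D$. So the claim follows from Step 1.

\medskip\noindent\emph{Step 3: removing the noise.}
Choose a power of two $\Delta=O(\lambda^22^{-2B})$ with $|\nu|<\Delta$ always. Let $E$ be the event that one of the $T$ noisy labels lies in $2^{-B}\Z+[-\Delta,\Delta)$. Outside $E$, removing $\nu$ changes no $B$-bit label.

By Lemma~\ref{lem:split} applied to level $0$, the variable $Y+\nu$ has, up to distance $\delta$, a Gaussian summand of standard deviation $\Theta(1/\lambda)$. So for these labels,
\[
\Pr[E]\le T\cdot O\bigl(\Delta(2^B+\lambda)+\delta\bigr)=O(T^{-2}),
\]
where we used $2^{-B}\le2^{-\lambda}\le T^{-6}$. A small circuit can recognize $E$. By Step 2, $E$ also has probability $O(T^{-2})$ for the labels $f(x)+\nu$. Combining these bounds with Step 2, the advantage in part (a) is $O(T^{-2})<1/T$.

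\medskip\noindent\emph{Step 4: learning.}
Put $t=T^{1/20}\ge\lambda^4$ and $M=2AN=O(\lambda^2)$, so that $|Y|\le M$. Given a learner of size $t$, train it and evaluate $h$ on $\lceil t^5\rceil$ fresh examples. Clip the predictions and labels to $[-M,M]$, keep $\lambda$ bits of each, and average the squared differences. A circuit of size $T$ can do this.

Each term is $O(t)$. By Chebyshev's inequality, the average is within $1/t$ of its mean, conditional on $f$ and the training run, except with probability $O(1/t)$. For the labels $Y$, which have variance $1$ and are independent of the inputs, this mean is at least $1-O(1/t)$. For the labels $f(x)$, it is at most $\E_D(h-f)^2+O(1/t)$, because clipping does not increase distances. By part (a), we have $\E_D(h-f)^2\ge1-O(1/t)$ with probability $1-O(1/t)$.

Finally, take $h=0$. For the labels $Y$, the mean is now $1\pm O(1/t)$. By Definition~\ref{def:system}(ii), $f$ is within $M\delta$ in $L^2(D)$ of a function bounded by $M$. So for the labels $f(x)$, the mean is $\E_Df^2\pm O(1/t)$. Part (a) then gives $\E_Df^2=1\pm O(1/t)$ with probability $1-O(1/t)$. This proves part (b).
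\end{proof}

\end{document}
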